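# Every Reliable Newcomer Helps: Jury Theorems with Growing Reliability under Unknown Competences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Condorcet Jury Theorem (CJT) makes two claims: the chance of a correct collective decision grows with the number of agents, and it tends to one. Under majority or approval voting, the first claim is lost once competences differ. We show that it can be recovered by changing the rule, and we determine the cost. For any number $m$ of alternatives, we give randomized, order-dependent *betting rules* that are told nothing about competences. Each new agent raises their success probability, provided that, given the earlier ballots, she is more likely to approve the truth than any other alternative. For independent reliable agents with average margin $\Delta$, one such rule reaches error $\delta\le 1/4$ with $O((\ln(m/\delta)+\ln\ln(4/\Delta))/\Delta^2)$ agents. Every rule with growing reliability needs this order at most margins of the form $2^{-i}$. If the independent agents are reliable only on average, so that malicious ones may come first, both claims can still hold, and the attainable convergence rates are exactly the subexponential ones. In either setting, every rule with growing reliability is matched by a betting rule, up to an absolute constant factor in the number of agents, simultaneously for all $\Delta,\delta\le1/4$. No anonymous rule and no deterministic rule satisfies both claims for heterogeneous agents.

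## 1 Introduction

Jury theorems explain why it pays to consult many fallible sources. In belief fusion, they turn assumptions about the sources into guarantees that the merged beliefs track the truth (Everaere, Konieczny, and Marquis 2010). They address two questions: whether a large enough group decides correctly, and whether one more agent is worth having. This paper is about the second question, for agents whose competences differ and are unknown.

**Condorcet's Theorem.** In the classical setting, both questions have a positive answer.

**Theorem 1** (Condorcet 1785)**.** *Let an odd number of independent agents each vote for the correct one of two alternatives with the same probability $p\in(\frac12,1)$. Then the probability that the majority is correct*

*(1) increases with the number of agents, and*
*(2) tends to $1$.*

Part (1) is known as *Growing Reliability* and part (2) as *Crowd Infallibility*. Both remain standard demands on truth-tracking aggregation (Dietrich and List 2026).

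**Heterogeneous Competence.** Part (2) is robust. Owen, Grofman, and Feld (1989) proved it from an assumption on average competence alone, and it extends to approval ballots over many alternatives.

**Theorem 2** (Karge and Rudolph 2022)**.** *Let the agents decide independently of one another whether to approve any given one of $m$ alternatives. Suppose the average approval probability of the truth exceeds that of every other alternative by at least $\Delta>0$. Then approval voting errs with probability at most $\delta$ once there are at least $\frac{2}{\Delta^2}\ln\frac{2(m-1)}{\delta}$ agents.*

Karge and Rudolph also show that part (1) fails in their setting for arbitrarily large groups.

**Partial Remedies.** If competences are known, optimal weighting makes further agents harmless (Nitzan and Paroush 1982). If past performance is known, the weights can be estimated (Berend and Kontorovich 2013). Without such information, one can average over the composition of the jury, as in the following extension of a result by Ben-Yashar and Paroush (2000).

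**Theorem 3** (Berend and Sapir 2005)**.** *Consider two alternatives and a pool of independent agents, each correct with probability above $\frac12$. The probability that the majority of a uniformly random committee of odd size is correct does not decrease with that size.*

This says nothing about adding a particular agent to a particular group. The same holds for monotone learning algorithms (Bousquet et al. 2022), which assume identically distributed data.

**Our Contribution.** We ask which rules, if any, satisfy both parts of the CJT for heterogeneous agents of unknown competence. We answer this up to constant factors in the number of agents. We define a family of *betting rules* (Section 4) and prove the following.

(i) Under every betting rule, a newcomer who is reliable given the earlier ballots never hurts, whoever came before her. Suitable betting rules also satisfy Crowd Infallibility under the assumptions of Theorem 2, for all margins at once (Theorem 4).

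(ii) For independent, individually reliable agents, the cost of Growing Reliability is an additional $\ln\ln(4/\Delta)/\Delta^2$ agents, up to constant factors. This cost is unavoidable at most margins $2^{-i}$ (Theorem 5).

(iii) Both for such agents and under the assumptions of Theorem 2, any rule with Growing Reliability can be replaced by a betting rule that needs at most a constant times as many agents, for all margins and error levels up to $1/4$ (Theorem 6).

We also identify what has to be given up:

- No anonymous rule and no deterministic rule satisfies both parts (Theorem 7).
- A rule that satisfies both parts under the assumptions of Theorem 2 cannot converge exponentially fast. Every slower rate is attainable (Theorem 8).

The construction builds on known ideas. Linear updates of a probability vector go back at least to Cross (1973). That they can raise the probability of a best action in expectation is well known (Börgers, Morales, and Sarin 2004), and their convergence in stationary environments has been studied by Lamberton, Pagès, and Tarrès (2004). Our *plain* rules keep the accounts of the iProd algorithm of Koolen and van Erven (2015), which extends the Prod algorithm of Cesa-Bianchi, Mansour, and Stoltz (2007). Inequality (6) below adapts their regret argument. However, iProd acts according to the stakes of the accounts, whereas we elect according to their wealth. To our knowledge, the *accelerated* rules and the converse results for Growing Reliability are new.

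## 2 Motivational Scenario

Consider a monitoring network whose sensors are installed one after another. Each sensor reports the states of the world that it considers plausible. The supplier promises that every sensor is better than chance, but some are excellent and others barely informative. The operator never learns the true state and cannot calibrate them.

The operator would like to know that installing another sensor does no harm. Majority voting gives no such assurance. One sensor of accuracy $0.9$ is right with probability $0.9$. Adding two independent sensors of accuracy $0.6$ lowers the accuracy of the majority to $0.792$.

A rule that listens only to the first sensor avoids this problem but gains nothing from the others. A useful rule has to protect the contribution of a few good early sensors, while allowing sufficiently many weak later ones to overrule them. It has to do so without knowing which sensors are which.

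## 3 Preliminaries

**Probability Theory.** We use Hoeffding's inequality and two elementary estimates.

**Lemma 1** (Hoeffding 1963)**.** *A sum of $n$ independent $[0,1]$-valued random variables exceeds its mean by at least $u>0$ with probability at most $e^{-2u^2/n}$. The same bound holds for falling below the mean.*

For $|z|\le\frac12$, we have
$$z-z^2\le\ln(1+z)\le z-z^2/3. \tag{1}$$

**Voting.** Let $\mathcal W$ be a set of $m\ge2$ alternatives. A *ballot* is a subset of $\mathcal W$, possibly empty, identified with its indicator $x\in\{0,1\}^{\mathcal W}$. A *rule* $F$ assigns to every sequence of ballots $x_1,\dots,x_n$ a probability distribution $F_n$ on $\mathcal W$, from which the winner is drawn. It is *anonymous* if $F_n$ does not depend on the order of the ballots, and *deterministic* if $F_n$ is always a point mass.

## 4 Truth Tracking through Betting

**Formal Probabilistic Model.** A *setting* consists of a true alternative $\omega_*\in\mathcal W$ and random ballots $X_1,X_2,\dots$, listed in order of arrival. The rule sees only the ballots. Its *success probability* with $n$ agents is $\mathbb E\,F_n(\omega_*)$, and its *error* is one minus this number.

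**Definition 1.** *Agent $t$ is* reliable *if $\mathbb E X_t(\omega_*)\ge\mathbb E X_t(\omega)$ for all $\omega\neq\omega_*$, and* strictly reliable *if these inequalities are strict. She is* (strictly) conditionally reliable *if they hold almost surely for the expectations conditioned on $X_1,\dots,X_{t-1}$.*

**Definition 2.** *For $\Delta\in(0,1]$, the class $\mathcal G(n,\Delta)$ consists of the $n$-agent settings in which $X_1(\omega),\dots,X_n(\omega)$ are independent for each $\omega$, and*
$$\frac1n\sum_{t=1}^n\mathbb E\big[X_t(\omega_*)-X_t(\omega)\big]\ge\Delta\qquad\text{for all }\omega\ne\omega_*.$$
*Its subclass $\mathcal R(n,\Delta)$ also requires that the ballots are independent and that every agent is reliable.*

Thus $\mathcal G$ is the group-reliable class of Theorem 2, which admits malicious agents in any position. The class $\mathcal R$ admits malicious agents only through chance: agents drawn independently from a population that is reliable on average count as reliable.

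For $\mathcal C\in\{\mathcal G,\mathcal R\}$, let $e_F^{\mathcal C}(n,\Delta)$ be the supremum of the error of $F$ over $\mathcal C(n,\Delta)$. Let $N_F^{\mathcal C}(\Delta,\delta)$ be the least $n_0\ge1$ such that $e_F^{\mathcal C}(n,\Delta)\le\delta$ for all $n\ge n_0$, or $\infty$ if there is none.

**Definition 3.** *A rule $F$ has* Growing Reliability *if $\mathbb E F_{n+1}(\omega_*)\ge\mathbb E F_n(\omega_*)$ for every $n\ge1$ and every setting of independent reliable agents. It has* Crowd Infallibility *if $e_F^{\mathcal G}(n,\Delta)\to0$ for every $\Delta\in(0,1]$.*

Demanding Growing Reliability only for strictly reliable agents gives the same notion, since success probabilities are continuous in the ballot distributions.

**Betting Rules.** Fix the *rates* $\eta_i=2^{-i-5}$ for $i=0,1,2,\dots$. Each alternative owns one account per rate and bets that the next ballot will treat it better than average.

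**Definition 4.** *Let $\pi=(\pi_i)_{i\ge0}$ be a probability distribution, called the* prior. *Account $(\omega,i)$ starts with wealth $w_0(\omega,i)=\pi_i/m$. Before ballot $t$, each alternative has a* surcharge *$\theta_t(\omega)$ and a* stake
$$a_t(\omega)=\sum_i\big(\eta_i+\theta_t(\omega)\big)\,w_{t-1}(\omega,i).$$
*When $x_t$ arrives, put*
$$r_t(\omega)=x_t(\omega)-\frac{\sum_{\omega'}a_t(\omega')x_t(\omega')}{\sum_{\omega'}a_t(\omega')},$$
$$w_t(\omega,i)=w_{t-1}(\omega,i)\Big(1+\big(\eta_i+\theta_t(\omega)\big)r_t(\omega)\Big).$$
*The* betting rule *$B$ elects $\omega$ with probability $B_n(\omega)=\sum_i w_n(\omega,i)$.*

*In the* plain *rule, $\theta_t(\omega)=0$. In the* accelerated *rule,*
$$\theta_t(\omega)=\frac{\sum_i\eta_i\,v_{t-1}(\omega,i)}{2V_{t-1}(\omega)},$$
*where*
$$v_t(\omega,i)=\pi_i\prod_{s\le t}\big(1-\eta_ir_s(\omega)\big),\qquad V_t(\omega)=\frac12+\frac12\sum_iv_t(\omega,i).$$

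By induction, $|r_t|\le1$ and $0\le\theta_t\le\frac1{32}$, and every alternative keeps positive wealth. The total wealth remains $1$ because $\sum_\omega a_t(\omega)r_t(\omega)=0$. For the accelerated rule, we also have
$$V_0(\omega)=1,\qquad V_t(\omega)=V_{t-1}(\omega)\big(1-\theta_t(\omega)r_t(\omega)\big),\qquad V_t(\omega)\ge\tfrac12. \tag{2}$$

In words, $V_t(\omega)$ is the wealth of a fictitious gambler who bets against $\omega$ and keeps half of her initial money in reserve. When she does well, the surcharge rises, and even the slow accounts of $\omega$ are drained quickly.

**Main Results.** The first theorem restores both parts of the CJT.

**Theorem 4** (CJT with Growing Reliability)**.**

*(1) For every betting rule and arbitrary first $n$ agents, $\mathbb E B_{n+1}(\omega_*)\ge\mathbb E B_n(\omega_*)$ if agent $n+1$ is conditionally reliable. The inequality is strict if she is strictly conditionally reliable.*

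*(2) Every plain betting rule with $\pi_i>0$ for all $i$ has Crowd Infallibility.*

The second gives the number of reliable agents needed.

**Theorem 5.** *There is an absolute constant $C$ such that the accelerated rule $B$ with $\pi_i=\frac1{(i+1)(i+2)}$ satisfies, for all $\Delta\in(0,1]$ and $\delta\in(0,\frac14]$,*
$$N_B^{\mathcal R}(\Delta,\delta)\le C\,\frac{\ln(m/\delta)+\ln\ln(4/\Delta)}{\Delta^2}.$$
*Conversely, let $F$ have Growing Reliability and let $J\ge2$. For all but at most $33\sqrt J$ of the margins $\Delta=2^{-2},\dots,2^{-J}$, and all $\delta\in(0,\frac14]$,*
$$N_F^{\mathcal R}(\Delta,\delta)\ge\frac{\ln(m/\delta)+\ln\ln(4/\Delta)}{52\,\Delta^2}.$$

The third shows that, up to a constant factor, no other rules need to be considered.

**Theorem 6** (Optimality of Betting)**.** *Let $F$ have Growing Reliability and let $\mathcal C\in\{\mathcal G,\mathcal R\}$. There is a betting rule $B$, plain for $\mathcal G$ and accelerated for $\mathcal R$, such that*
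$$N_B^{\mathcal C}(\Delta,\delta)\le2^{22}\,N_F^{\mathcal C}(\Delta,\delta)\qquad\text{for all }\Delta,\delta\in(0,\tfrac14].$$

We have not tried to optimize any constant.

## 5 Proof of the Non-Asymptotic Result

By Definition 4,
$$r_t(\omega_*)=\sum_{\omega\neq\omega_*}\frac{a_t(\omega)}{\sum_{\omega'}a_t(\omega')}\big(X_t(\omega_*)-X_t(\omega)\big).$$
The stakes are positive and determined by $X_1,\dots,X_{t-1}$. Hence, if agent $t$ is conditionally reliable,
$$\mathbb E\big[r_t(\omega_*)\mid X_1,\dots,X_{t-1}\big]\ge0, \tag{3}$$
with strict inequality if she is strictly so. Summing the update over the accounts of $\omega_*$ gives
$$B_t(\omega_*)-B_{t-1}(\omega_*)=a_t(\omega_*)\,r_t(\omega_*).$$
Taking expectations proves Theorem 4(1). In particular, all betting rules have Growing Reliability.

## 6 Estimates for the Required Number of Agents

The surcharge is meant to drain wrong alternatives, but it can also drain the truth after a run of bad luck. We first show that this damage has an exponential tail that does not depend on $n$. Put
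$$A=-\sum_{t\le n}\theta_t(\omega_*)r_t(\omega_*),\qquad Q=\sum_{t\le n}\theta_t(\omega_*)^2r_t(\omega_*)^2,\qquad L=A+2Q.$$
For a plain rule, $L=0$.

**Lemma 2.** *For an accelerated rule and conditionally reliable agents, $\mathbb P(L>y)\le2e^{-y/84}$ for all $y\ge0$.*

*Proof.* By (1) and (2), $-\ln2\le\ln V_n(\omega_*)\le A-Q/3$. Thus $Q\le3A+3\ln2$ and $L\le7A+6\ln2$.

Let $M=\prod_{t\le n}\big(1-\frac16\theta_t(\omega_*)r_t(\omega_*)\big)$. The surcharges are nonnegative and determined by the past, so (3) gives $\mathbb EM\le1$. By (1) and the two bounds above,
$$\ln M\ge\frac A6-\frac Q{36}\ge\frac{A-\ln2}{12}\ge\frac{L-13\ln2}{84}.$$
Therefore $\mathbb E\,e^{L/84}\le2$, and Markov's inequality applies. ∎

For $\Delta\in(0,1]$, let $i(\Delta)$ be the index $i$ with $\Delta\le2^{-i}<2\Delta$.

**Proposition 1.** *Suppose $\pi_{i(\Delta)}>0$ and $\Delta^2n\ge512\ln(m/\pi_{i(\Delta)})$. Then the plain rule satisfies*
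$$e_B^{\mathcal G}(n,\Delta)\le\sum_j\pi_j\exp\Big(-\frac{2^{-j}\Delta n}{128}\Big)+m\,e^{-\Delta^2n/8}, \tag{4}$$
*and the accelerated rule satisfies*
$$e_B^{\mathcal R}(n,\Delta)\le4\exp\Big(-\frac{\Delta^2n}{43008}\Big). \tag{5}$$

*Proof.* Write $i=i(\Delta)$, $\eta=\eta_i\in[\frac\Delta{32},\frac\Delta{16})$ and $y=\Delta^2n/512$, so that $\ln(m/\pi_i)\le y$. Let $R(\omega)=\sum_{t\le n}r_t(\omega)$. Then $R(\omega_*)-R(\omega)$ is the lead of $\omega_*$ over $\omega$ in approvals.

Let $\mathcal E$ be the event that all these leads are at least $\Delta n/2$. Apply Lemma 1 with $u=\Delta n/4$ to the lower tail of the score of $\omega_*$ and to the upper tails of the other scores. This shows that $\mathcal E$ fails with probability at most $me^{-\Delta^2n/8}$.

No account can hold more than $1$. By (1) and $(\eta+\theta)^2\le2\eta^2+2\theta^2$,
$$0\ge\ln w_n(\omega_*,i)\ge\ln\frac{\pi_i}m+\eta R(\omega_*)-2\eta^2n-L. \tag{6}$$
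If $L\le y$, this yields $R(\omega_*)\le2y/\eta+2\eta n\le\Delta n/4$. If $\mathcal E$ holds as well, then
$$R(\omega)\le-\Delta n/4\qquad\text{for all }\omega\ne\omega_*. \tag{7}$$

For the plain rule, $L=0$ and $w_n(\omega,j)\le\frac{\pi_j}me^{\eta_jR(\omega)}$. Inserting (7) and summing over $j$ and $\omega\neq\omega_*$ gives (4).

For the accelerated rule, assume (7) and fix $\omega\ne\omega_*$. Each factor in the update satisfies
$$1+(\eta_j+\theta)r\le(1+\eta_jr)(1+\theta r)\le\frac{e^{\eta_jr}}{1-\theta r}.$$
By (2) and $R(\omega)\le0$, we obtain $B_n(\omega)\le1/(mV_n(\omega))$. Moreover, by (1) and (7),
$$V_n(\omega)\ge\frac{\pi_i}2\exp\Big(\frac{\eta\Delta n}4-\eta^2n\Big)\ge\frac{\pi_i}2e^{3y}\ge e^{2y}.$$
Together with Lemma 2, the error is therefore at most $e^{-2y}+2e^{-y/84}+me^{-64y}$. Since $m\le e^y$, this is at most $4e^{-y/84}$, which is (5). ∎

The right-hand side of (4) tends to zero by dominated convergence. This proves Theorem 4(2). For the prior of Theorem 5, we have $\ln(1/\pi_{i(\Delta)})\le2\ln\ln(4/\Delta)+1$, so (5) proves the upper bound of that theorem.

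**Known Margins and Graded Ballots.** If $\Delta$ is known in advance, we can put all prior mass on $i(\Delta)$. Then (4) matches Theorem 2 up to a constant factor. The costs identified below arise because one rule has to serve all margins. Also, Sections 5 and 6 use only that ballots take values in $[0,1]$, so their results hold for graded ballots as well.

## 7 Optimality of Betting Rules

We derive three constraints on an arbitrary rule and then read off a prior from them. The first constraint is the standard information bound.

**Lemma 3.** *For any rule $F$ and $\Delta,\delta\in(0,\frac14]$, if $e_F^{\mathcal R}(n,\Delta)\le\delta$, then $\Delta^2n\ge\frac1{48}\ln(m/\delta)$.*

*Proof.* Under $\mathbb P_\omega$, let every agent approve $\omega$ with probability $\frac12+\Delta$ and each other alternative with probability $\frac12$, all independently. Any two of these laws have Kullback–Leibler divergence $n\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le8\Delta^2n$.

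Fix $\omega$. Some $\omega'\ne\omega$ is elected with probability at most $\delta/(m-1)$ under $\mathbb P_\omega$, and with probability at least $\frac34$ under $\mathbb P_{\omega'}$. The data-processing inequality gives
$$8\Delta^2n\ge\tfrac34\ln\tfrac{m-1}\delta-\ln2\ge\tfrac14\ln\tfrac{m-1}\delta\ge\tfrac16\ln\tfrac m\delta.\qquad∎$$

For the other two constraints, fix distinct alternatives $\omega_1,\omega_2$. An agent of *bias* $b\in[-1,1]$ independently votes $\{\omega_1\}$ with probability $\frac{1+b}2$, and $\{\omega_2\}$ otherwise. If the average bias of a group is $b>0$, then $\omega_1$ has margin at least $b$ over every other alternative. Agents of bias $0$ are reliable whether the truth is $\omega_1$ or $\omega_2$. A rule with Growing Reliability must therefore preserve its accuracy when any number of them are appended.

**Few Margins Can Be Cheap.** For a rule $F$, a class $\mathcal C$ and $i\ge2$, define
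$$g_i=4^{-i}N_F^{\mathcal C}(2^{-i},\tfrac14)\in(0,\infty].$$

**Lemma 4.** *If $F$ has Growing Reliability, then for every integer $k\ge1$, at most $12e^k$ indices satisfy $g_i\le k$. Consequently, $\sum_{i\ge2}e^{-2g_i}<52$.*

The proof applies the second-moment method of adaptive testing (see Spokoiny 1996). The resulting iterated logarithm resembles the one found by Farrell (1964) for sequential tests.

*Proof.* Let $I$ be a nonempty finite set of indices with $g_i\le k$. Put $n_i=k4^i$ and $n=\max_{i\in I}n_i$. Let $\mathbb E_0$ refer to $n$ agents of bias $0$, and encode their ballots as $\sigma_t=+1$ for $\{\omega_1\}$ and $\sigma_t=-1$ for $\{\omega_2\}$. Write $f=F_n(\omega_1)$.

Consider $n_i$ agents of bias $\pm2^{-i}$, followed by $n-n_i$ agents of bias $0$. Their ballots have density
$$D_i^\pm=\prod_{t\le n_i}(1\pm2^{-i}\sigma_t).$$
The first $n_i$ agents elect the truth with probability at least $\frac34$, and Growing Reliability preserves this. So $\mathbb E_0[fD_i^+]\ge\frac34$ and $\mathbb E_0[fD_i^-]\le\frac14$.

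For $i\le j$ and equal signs, convexity of the exponential gives
$$\mathbb E_0[D_i^\pm D_j^\pm]=(1+2^{-i-j})^{n_i}\le e^{k2^{i-j}}\le1+2^{i-j}e^k.$$
Hence each of the averages $D^\pm=\frac1{|I|}\sum_{i\in I}D_i^\pm$ has mean $1$ and variance at most $3e^k/|I|$. Since $|f-\frac12|\le\frac12$,
$$\tfrac12\le\mathbb E_0\big[(f-\tfrac12)(D^+-D^-)\big]\le\sqrt{3e^k/|I|}.$$
This gives $|I|\le12e^k$. Grouping the indices by $\lceil g_i\rceil$ bounds the sum by $\sum_{k\ge1}12e^ke^{-2(k-1)}=\frac{12e^2}{e-1}<52$. ∎

Now take $\mathcal C=\mathcal R$ and $k=\lceil\frac12\ln J\rceil$. All but at most $33\sqrt J$ indices $2\le i\le J$ satisfy
$$g_i\ge\tfrac12\ln J\ge\tfrac14\ln\ln(4/2^{-i}).$$
Together with Lemma 3, this proves the lower bound of Theorem 5.

**Confidence Delays Recovery.** The next lemma says that a rule which trusts early agents strongly needs many later agents to overrule them.

**Lemma 5.** *Let $F$ have Growing Reliability, and let $\Delta\in(0,1]$, $0<\gamma\le\min(\Delta,\frac14)$ and $s\ge1$. Then*
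$$e_F^{\mathcal R}(s,\Delta)\ge\exp\big(-1-4\gamma^2N_F^{\mathcal G}(\gamma,\tfrac14)-8s\Delta\gamma\big).$$

*Proof.* We may assume that $N=N_F^{\mathcal G}(\gamma,\frac14)$ is finite. Put $\ell=\max(N,\lceil2s\Delta/\gamma\rceil)$. We compare two settings, both starting with $s$ agents of bias $-\Delta$.

In the first, the truth is $\omega_2$, and $\ell$ agents of bias $0$ follow. By Growing Reliability, $\omega_1$ is elected with probability at most $e_F^{\mathcal R}(s,\Delta)$.

In the second, the truth is $\omega_1$, and $\ell$ agents of bias $2\gamma$ follow. The average bias is $\frac{2\gamma\ell-s\Delta}{s+\ell}\ge\gamma$. The setting thus lies in $\mathcal G(s+\ell,\gamma)$, and $\omega_1$ is elected with probability at least $\frac34$.

The density of the second law with respect to the first has second moment $(1+4\gamma^2)^\ell$. By the Cauchy–Schwarz inequality,
$$\tfrac9{16}\le e_F^{\mathcal R}(s,\Delta)\,e^{4\gamma^2\ell}.$$
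The claim follows from $\ell\le N+2s\Delta/\gamma+1$ and $\ln\frac{16}9+4\gamma^2<1$. ∎

**Proof of Theorem 6.** Define the $g_i$ from $F$ and $\mathcal C$, and put
$$\pi_i=\tfrac1{52}e^{-98g_i}\qquad(i\ge2).$$
By Lemma 4, these numbers sum to less than $1$. Divide the remaining mass equally between $\pi_0$ and $\pi_1$.

Fix $\Delta,\delta\in(0,\frac14]$. Assume that $s=N_F^{\mathcal C}(\Delta,\delta)$ is finite, and let $n\ge2^{22}s$. Lemma 3 gives
$$\ln(m/\delta)\le48\Delta^2s. \tag{8}$$
Since $N_F^{\mathcal C}$ is nonincreasing in both arguments, $g_{i(\Delta)}\le4\Delta^2s$. Consequently,
$$\ln\frac m{\pi_{i(\Delta)}}\le3\ln\frac m\delta+98g_{i(\Delta)}\le536\Delta^2s\le\frac{\Delta^2n}{512},$$
and Proposition 1 applies.

Suppose $\mathcal C=\mathcal R$. By (8), $\ln(4/\delta)\le96\Delta^2s$. As $96\cdot43008<2^{22}$, the bound (5) is at most $\delta$.

Suppose $\mathcal C=\mathcal G$. We claim that every $j\ge2$ satisfies
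$$\ln(1/\delta)\le48\big(g_j+2^{-j}\Delta s\big). \tag{9}$$
If $2^{-j}>\Delta$, this follows from (8). Otherwise, Lemma 5 with $\gamma=2^{-j}$ gives $\ln(1/\delta)\le1+4g_j+8\cdot2^{-j}\Delta s$. Lemma 3 gives $g_j\ge\frac{\ln8}{48}>\frac1{24}$, and (9) follows.

By (9), the terms of (4) with $j\ge2$ satisfy
$$\pi_j\exp\Big(-\frac{2^{-j}\Delta n}{128}\Big)\le\frac{e^{-2g_j}}{52}\exp\big(-96g_j-96\cdot2^{-j}\Delta s\big)\le\frac{e^{-2g_j}}{52}\,\delta^2.$$
By Lemma 4, they sum to at most $\delta^2$. The remaining terms of (4) sum to at most $2me^{-\Delta^2n/256}$, which is at most $\delta^2$ by (8). The error is thus at most $2\delta^2\le\delta$. ∎

## 8 Failure of Anonymity, Determinism, and Exponential Convergence

Betting rules depend on the order of arrival and draw the winner by lot. Both features are necessary. Call an agent an *expert* if she always votes $\{\omega_*\}$.

**Theorem 7.** *Let $F$ have Growing Reliability.*

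*(1) If $F$ is anonymous, then $e_F^{\mathcal R}(n,1)\ge1-\frac1m$ for every $n\geq1$.*

*(2) If $F$ is deterministic, then $e_F^{\mathcal R}(n,\Delta)=1$ for every $\Delta\in(0,1)$ and all sufficiently large $n$.*

In words, an anonymous rule with Growing Reliability is no better in the worst case than guessing, even for a jury of experts.

*Proof.* Call an agent *random* if she independently approves a uniformly chosen subset of $\mathcal W$. She is reliable whatever the truth is.

(1) Append $k$ random agents to $n$ experts for $\omega$. By anonymity, we may shuffle the ballots. Relative to $n+k$ random agents, the shuffled sequence has density
$$2^{mn}\binom Zn\Big/\binom{n+k}n,$$
where $Z$ counts the ballots equal to $\{\omega\}$. As $k\to\infty$, this density tends to $1$ in probability by the law of large numbers. By Scheffé's lemma, the total variation distance tends to $0$.

The success probability of the enlarged jury is therefore within $o(1)$ of the probability that $n+k$ random agents elect $\omega$. The latter probabilities sum to $1$ over $\omega$. By Growing Reliability, the success probabilities of the $m$ expert juries sum to at most $1$, so one of them is at most $1/m$.

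(2) Let $\omega$ be the alternative elected from a single empty ballot. An agent who always abstains is reliable for the truth $\omega$. After appending random agents, the success probability must remain $1$. Every continuation has positive probability, so $F$ elects $\omega$ whenever the first ballot is empty. Now let the abstainer be followed by $n-1$ experts for another alternative. This setting lies in $\mathcal R(n,1-\frac1n)$ and has error $1$. ∎

For individually reliable agents, (5) shows that exponential convergence is compatible with Growing Reliability. This ends when malicious agents may come first.

**Theorem 8.** *Let $\varepsilon_n\in(0,1)$ tend to $0$. The following are equivalent.*

*(1) Some rule $F$ with Growing Reliability satisfies $e_F^{\mathcal G}(n,\Delta)\le\varepsilon_n$ for every $\Delta\in(0,1]$ and all sufficiently large $n$, where the threshold may depend on $\Delta$.*

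*(2) $\ln(1/\varepsilon_n)=o(n)$.*

*Moreover, every rule with Growing Reliability and Crowd Infallibility satisfies $e_F^{\mathcal R}(n,1)\ge e^{-o(n)}$.*

*Proof.* Under Crowd Infallibility, $N_F^{\mathcal G}(\gamma,\frac14)$ is finite for every $\gamma\in(0,\frac14]$. Lemma 5 with $\Delta=1$ gives
$$\limsup_{n\to\infty}\frac1n\ln\frac1{e_F^{\mathcal R}(n,1)}\le8\gamma.$$
Letting $\gamma\to0$ proves the last statement, and with it that (1) implies (2).

Assume (2). Put $\ell_n=\ln(4/\varepsilon_n)$ and $k_n=\lfloor\frac12\log_2(n/\ell_n)\rfloor$, so that $k_n\to\infty$. For $j\ge1$, define
$$\pi_j=2^{-j}\min\Big(\{\tfrac14\}\cup\{\tfrac{\varepsilon_n}4:k_n<j\}\Big).$$
The minimum is over a finite set, so $\pi_j>0$. Give the remaining mass to $\pi_0$ and use the plain rule.

Fix $\Delta$ and let $n$ be large. In (4), the terms with $j>k_n$ sum to at most $\varepsilon_n/4$. Those with $j\le k_n$ sum to at most $\exp(-\Delta\sqrt{n\ell_n}/128)$. Since $\ell_n=o(n)$, both this quantity and $me^{-\Delta^2n/8}$ are eventually at most $e^{-\ell_n}=\varepsilon_n/4$. ∎

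The prior governs a trade-off between small margins and high confidence. Fix $m$ and $\alpha>0$, and let $\pi_j$ be proportional to $\exp(-2^{\alpha j})$. By (4), $N_B^{\mathcal G}(\Delta,\frac14)=O(\Delta^{-2-\alpha})$. Splitting the sum in (4) where $2^j$ passes $n^{1/(1+\alpha)}$ shows that the error at each fixed margin is at most $\exp(-\Omega(n^{\alpha/(1+\alpha)}))$.

The exponent $\alpha/(1+\alpha)$ is best possible. Indeed, let a rule with Growing Reliability satisfy $N_F^{\mathcal G}(\Delta,\frac14)=O(\Delta^{-2-\alpha})$. Lemma 5 with $\gamma=n^{-1/(1+\alpha)}$ shows that its worst-case error with $n$ experts is at least $\exp(-O(n^{\alpha/(1+\alpha)}))$.

## 9 Conclusion and Future Work

Unknown and unequal competences do not rule out the non-asymptotic part of the CJT. Betting rules satisfy it for any number of alternatives, together with the asymptotic part. Anonymity and determinism have to be given up. Beyond that, the cost is an iterated logarithm for individually reliable agents, and the loss of exponential convergence under mere group reliability. Up to a constant factor in the number of agents, and for margins and error levels up to $1/4$, no rule with Growing Reliability does better.

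Our constants are large, and determining the best ones is the first step toward practical use. A second question is computational. In propositional belief fusion over $k$ variables, we have $m=2^k$, so Theorem 5 requires a number of agents only linear in $k$. However, our rules keep separate accounts for every world, and we make no claim about implementing them efficiently. Finally, our newcomers always join at the end of the order. It remains open what can be guaranteed when a reliable agent may be inserted at any position.

## References

Ben-Yashar, R., and Paroush, J. 2000. A nonasymptotic Condorcet jury theorem. *Social Choice and Welfare* 17:189–199.

Berend, D., and Kontorovich, A. 2013. Consistency of weighted majority votes. arXiv:1312.0451.

Berend, D., and Sapir, L. 2005. Monotonicity in Condorcet Jury Theorem. *Social Choice and Welfare* 24:83–92.

Börgers, T.; Morales, A. J.; and Sarin, R. 2004. Expedient and monotone learning rules. *Econometrica* 72(2):383–405.

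Bousquet, O.; Daniely, A.; Kaplan, H.; Mansour, Y.; Moran, S.; and Stemmer, U. 2022. Monotone learning. arXiv:2202.05246.

Cesa-Bianchi, N.; Mansour, Y.; and Stoltz, G. 2007. Improved second-order bounds for prediction with expert advice. *Machine Learning* 66:321–352.

Condorcet, Marquis de. 1785. *Essai sur l'application de l'analyse à la probabilité des décisions rendues à la pluralité des voix*. Imprimerie Royale, Paris.

Cross, J. G. 1973. A stochastic learning model of economic behavior. *Quarterly Journal of Economics* 87(2):239–266.

Dietrich, F., and List, C. 2026. Collective intelligence through aggregation. *Philosophical Transactions of the Royal Society B* 381(1948):20240454.

Everaere, P.; Konieczny, S.; and Marquis, P. 2010. The epistemic view of belief merging: Can we track the truth? In *Proceedings of ECAI 2010*, 621–626.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics* 35(1):36–72.

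Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Karge, J., and Rudolph, S. 2022. The more the worst-case-merrier: A generalized Condorcet jury theorem for belief fusion. In *Proceedings of KR 2022*.

Koolen, W. M., and van Erven, T. 2015. Second-order quantile methods for experts and combinatorial games. In *Proceedings of COLT 2015*, 1155–1175.

Lamberton, D.; Pagès, G.; and Tarrès, P. 2004. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability* 14(3):1424–1454.

Nitzan, S., and Paroush, J. 1982. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review* 23(2):289–297.

Owen, G.; Grofman, B.; and Feld, S. L. 1989. Proving a distribution-free generalization of the Condorcet Jury Theorem. *Mathematical Social Sciences* 17(1):1–16.

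Spokoiny, V. G. 1996. Adaptive hypothesis testing using wavelets. *Annals of Statistics* 24(6):2477–2498.
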